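# Gradient Tracking Does Not Inherit Pointwise Convergence From Its Reduced System

Claude

*Autonomous unpublished manuscript*

***Abstract*—Gradient Tracking is a singularly perturbed system whose reduced system is the centralized gradient method, and it is known to approach the set of stationary points. We ask whether it converges to a single point whenever the reduced system does. We first give a necessary and sufficient condition: the algorithm converges for every splitting of the cost among the agents if and only if convergence of the gradient flow survives small relative errors. We then show that convergence of the reduced system is not enough, even for generic splittings. We construct a smooth cost in dimension three on which the gradient method converges from every initial point. Yet, on every network, for a generic splitting, from almost every initial condition and for all small step-sizes, each agent's estimate accumulates at every point of a circle of minimizers.**

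***Index Terms*—Distributed optimization, nonconvex optimization, singular perturbations, semistability.**

## I. Introduction

Gradient Tracking [1]–[3] lets a network of agents minimize a sum of private costs with a constant step-size. Carnevale and Notarstefano [4] wrote it as a singularly perturbed system, identified its reduced system as the gradient method, and deduced from a LaSalle principle that the estimates approach the *set* of stationary points. When this set is a continuum, the estimates may still fail to settle. Convergence to a *point* is known under the Kurdyka-Łojasiewicz (KL) property [5], with rates in [6]. For general interconnections, the recent work [7] requires the reduced operator to be contractive, or averaged and metrically subregular.

Some hypothesis is needed, because gradient dynamics can themselves spiral forever around a circle [8], [9]. Those examples, however, are failures of the reduced system. In the heavy ball example of [10], the perturbed and reduced systems have different limits, but both converge. The viewpoint of [4] thus suggests a question that, to our knowledge, has not been raised: *if every trajectory of the reduced system converges to a point, does Gradient Tracking do so for small step-sizes?*

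In this letter we show that it does not, and we identify the property that is needed instead. Theorem 2 gives a necessary and sufficient condition for convergence under all splittings of the cost. The condition does not involve the network, and it is implied by the KL property. Proposition 1 shows that, near flat stationary points, the algorithm follows a gradient method skewed by a matrix built from the network and the local Hessians. Theorem 3, our main result, exhibits one smooth cost for which this skew generically destroys convergence, however small it is.

Several tools are borrowed. The relative error model is Polyak's [11], the invariant sector of Lemma 1 is a cone argument from invariant manifold theory [12], and Proposition 1 is a corrected slow model in the spirit of [13]. Lemma 4 uses an arc-length Lyapunov function as in [14]. The use of an infinitely flat circle of stationary points comes from [8], [9].

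Section II gives the set-up. Section III proves a convergence principle for singularly perturbed systems, Section IV applies it and proves its converse for Gradient Tracking, and Section V contains the counterexample.

*Notation:* $\|\cdot\|$ is the Euclidean or spectral norm, and $\dagger$ denotes the pseudoinverse. We set $\mathbf 1:=1_N\otimes I_d$, $\Pi:=I-\mathbf 1\mathbf 1^\top/N$, and $\mathbb T:=\mathbb R/2\pi\mathbb Z$.

## II. Problem Set-Up and Singularly Perturbed Form

### A. Preliminaries

A network of $N\ge2$ agents addresses
$$\min_{x\in\mathbb R^d} f(x),\qquad f:=\frac1N\sum_{i=1}^N f_i. \tag{1}$$

*Assumption 1 (Objective function):* The function $f$ is radially unbounded and has an $L_f$-Lipschitz gradient.

A *$\beta$-splitting* of $f$ is a tuple $(f_1,\dots,f_N)$ of functions with mean $f$ and $\beta$-Lipschitz gradients. A *splitting* is a $\beta$-splitting for some $\beta$.

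*Assumption 2 (Network):* The matrix $W_{\mathcal G}\in\mathbb R^{N\times N}$ is doubly stochastic, its diagonal is positive, and its digraph is strongly connected.

Then $W_{\mathcal G}^\top W_{\mathcal G}$ is primitive, so $\sigma:=\|W_{\mathcal G}-1_N1_N^\top/N\|<1$. Let $W:=W_{\mathcal G}\otimes I_d$, and let $\nabla F(x)$ stack the vectors $\nabla f_i(x_i)$. In the causal form of [4], [15], Gradient Tracking is
$$x^{t+1}=Wx^t-z^t-\gamma\nabla F(x^t),\qquad z^{t+1}=Wz^t-\gamma(I-W)\nabla F(x^t). \tag{2}$$
Initial conditions always satisfy $\mathbf 1^\top z^0=0$. The usual choice is $z^0=0$.

### B. Slow and Fast Coordinates

The slow state is $\bar x:=\mathbf 1^\top x/N$, and the fast state is $\zeta:=(\Pi x,z)\in(\operatorname{im}\Pi)^2$. For frozen $\bar x$, the fast equilibrium is $h(\bar x):=(0,-\gamma\Pi\nabla F(\mathbf 1\bar x))$. Set
$$\psi=(\psi_x,\psi_z):=\zeta-h(\bar x),\qquad u^t:=\nabla F(\mathbf 1\bar x^t+\psi_x^t)-\nabla F(\mathbf 1\bar x^t).$$
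Then (2) becomes
$$\bar x^{t+1}=\bar x^t-\gamma\nabla f(\bar x^t)-\tfrac{\gamma}{N}\mathbf 1^\top u^t, \tag{3a}$$
$$\psi_x^{t+1}=W\psi_x^t-\psi_z^t-\gamma\Pi u^t, \tag{3b}$$
$$\psi_z^{t+1}=W\psi_z^t-\gamma(I-W)u^t+\gamma\Pi\big(\nabla F(\mathbf 1\bar x^{t+1})-\nabla F(\mathbf 1\bar x^t)\big). \tag{3c}$$
The boundary layer system is (3b)–(3c) with $\bar x$ frozen. The reduced system is
$$\bar x^{t+1}=\bar x^t-\gamma\nabla f(\bar x^t), \tag{4}$$
which depends on neither the splitting nor the network.

## III. A Convergence Principle for Singularly Perturbed Systems

*Definition 1:* A *$\theta$-trajectory* of a vector field $\phi_0$ is a locally Lipschitz curve $\xi$, defined on a half-line $[\tau_0,\infty)$, such that
$$\|\dot\xi-\phi_0(\xi)\|\le\theta\|\phi_0(\xi)\|\quad\text{almost everywhere.}$$
The field is *robustly convergent*, with margin $\theta\in(0,1]$, if every $\theta$-trajectory has a limit.

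Consider
$$\bar x^{t+1}=\bar x^t+\gamma\phi(\bar x^t,\zeta^t),\qquad \zeta^{t+1}=g(\zeta^t,\bar x^t), \tag{5}$$
together with a map $h$, and let $\phi_0(\bar x):=\phi(\bar x,h(\bar x))$. Suppose that there are a norm $|\cdot|_*$ and constants $\rho\in(0,1)$, $L>0$ such that, for all arguments,
$$\|\phi(\bar x,h(\bar x)+\psi)-\phi_0(\bar x)\|\le|\psi|_*, \tag{6a}$$
$$|g(h(\bar x)+\psi,\bar x)-h(\bar x)|_*\le\rho|\psi|_*, \tag{6b}$$
$$\max\{\|\phi_0(\bar x)-\phi_0(\bar x')\|,\ |h(\bar x)-h(\bar x')|_*\}\le L\|\bar x-\bar x'\|. \tag{6c}$$
The maps $g$ and $h$ may depend on $\gamma$. Along a trajectory, write
$$a_t:=\|\phi_0(\bar x^t)\|,\qquad w_t:=|\zeta^t-h(\bar x^t)|_*,\qquad \Delta^t:=\bar x^{t+1}-\bar x^t.$$
The *interpolation* of the trajectory is the piecewise linear curve $\xi$ with $\xi(\gamma t)=\bar x^t$.

*Lemma 1:* Let (6) hold, let $\eta\in(0,1/4]$ and $\gamma L\le\eta(1-\rho)/4$, and set $q:=(1+\rho)/2$.

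(i) If $w_t\ge\eta a_t$, then $w_{t+1}\le qw_t$ and $\|\Delta^t\|\le2\gamma w_t/\eta$.

(ii) If $w_t<\eta a_t$, the same holds at all later times. From time $\gamma t$ on, the interpolation is a $3\eta$-trajectory of $\phi_0$ on which $\phi_0$ does not vanish.

*Proof:* By (6),
$$\|\Delta^t\|\le\gamma(a_t+w_t),\qquad w_{t+1}\le\rho w_t+L\|\Delta^t\|,\qquad a_{t+1}\ge a_t-L\|\Delta^t\|.$$
In case (i), $a_t+w_t\le2w_t/\eta$, which gives both claims. In case (ii), $a_t+w_t\le2a_t$, so $w_{t+1}<q\eta a_t\le\eta a_{t+1}$. On the $t$-th segment we have $\|\phi_0(\xi)-\phi_0(\bar x^t)\|\le\eta a_t$. Hence
$$\|\phi_0(\xi)\|\ge(1-\eta)a_t>0,\qquad\|\dot\xi-\phi_0(\xi)\|\le2\eta a_t, \tag{7}$$
and $2\eta/(1-\eta)\le3\eta$. ■

We call a trajectory *slow* if $w_t<a_t/4$ for some $t$.

*Theorem 1:* Let (6) hold, and let $\phi_0$ be robustly convergent with margin $\theta$. If $\gamma L\le\theta(1-\rho)/16$, every trajectory of (5) converges to a point $(p,h(p))$ with $\phi_0(p)=0$.

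*Proof:* Apply Lemma 1 with $\eta=\theta/4$. If case (i) holds at all times, then $w_t$, $a_t$ and $\|\Delta^t\|$ decay geometrically. Otherwise the interpolation is eventually a $\theta$-trajectory, so $\bar x^t$ converges. Since eventually $\|\Delta^t\|\ge\gamma(1-\eta)a_t$ and $w_t<\eta a_t$, both $a_t$ and $w_t$ tend to zero. ■

## IV. Pointwise Convergence Analysis of Gradient Tracking

Assumptions 1 and 2 hold throughout this section. We first verify (6) in the range
$$\gamma\beta\le(1-\sigma)^2/32. \tag{8}$$

*Lemma 2:* For a $\beta$-splitting and $\gamma$ as in (8), Gradient Tracking satisfies (6) with $\phi_0=-\nabla f$, $L=\beta$, $\rho=(1+\sigma)/2$, and
$$|\psi|_*:=\frac{\beta}{\sqrt N}\Big(\|\psi_x\|+\frac{2}{1-\sigma}\|\psi_z\|\Big).$$
In particular, Lemma 1 applies with $\eta=1/4$.

*Proof:* Since $\|u^t\|\le\beta\|\psi^t_x\|$, (3a) gives (6a). One step of the boundary layer system gives
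$$\|\psi_x^+\|+\frac{2\|\psi_z^+\|}{1-\sigma}\le\Big(\sigma+\frac{5\gamma\beta}{1-\sigma}\Big)\|\psi_x\|+\frac{1+\sigma}{1-\sigma}\|\psi_z\|,$$
which yields (6b). The Lipschitz constant of $h$ is at most $2\gamma\beta^2/(1-\sigma)\le\beta$, so (6c) holds. ■

Thus the fast dynamics acts on the reduced system as a small relative error. Conversely, a suitable splitting produces any sufficiently small relative error.

*Lemma 3:* There is an absolute constant $C$ with the following property. Let $0<\theta\le1/100$ and $\gamma L_f\le\theta$, and let $\xi$ be a nonconstant $\theta$-trajectory of $-\nabla f$ on $[0,\infty)$. Then there are a $\beta$-splitting with $\gamma\beta\le CN\sqrt\theta$ and a trajectory of (2) with $\bar x^t=\xi(\gamma t)$ for all $t$. Moreover, the length of $\xi$ over $[\gamma t,\gamma(t+1)]$ tends to zero.

*Proof:* See Appendix A. ■

*Theorem 2:* The following statements are equivalent.

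(i) There is $c>0$ such that, for every $\beta$, every $\beta$-splitting of $f$ and every $\gamma\in(0,c/\beta]$, all trajectories of (2) converge.

(ii) The field $-\nabla f$ is robustly convergent.

If the margin in (ii) is $\theta$, one can take $c=\theta(1-\sigma)^2/32$, and all agents converge to the same stationary point.

*Proof:* Theorem 1 and Lemma 2 show that (ii) implies (i) and the last claim. Assume (i). Choose $\theta\le1/100$ with $CN\sqrt\theta\le c$, and set $\gamma=\theta/L_f$. By Lemma 3, the samples $\xi(\gamma t)$ of any nonconstant $\theta$-trajectory converge. The length between consecutive samples tends to zero, so $\xi$ converges. ■

*Remark 1:* Property (i) therefore holds on one network if and only if it holds on all of them. The KL property implies (ii) by the classical length estimate under an angle condition (cf. [9]). For $d=1$, (ii) always holds, because $1/2$-trajectories are monotone and bounded.

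We next compute the error produced by a given $\mathcal C^2$ splitting. Define
$$K:=\big((I_N-W_{\mathcal G})^\dagger\big)^2,\qquad E(x):=\frac1N\sum_{i,k=1}^NK_{ik}\,\nabla^2f_i(x)\,\nabla^2f_k(x). \tag{9}$$
We have $\|E\|\le\beta^2/(1-\sigma)^2$. Under (8), the matrix $P:=(I-\gamma^2E)^{-1}$ is thus well defined and satisfies $\|P-I\|\le1/400$.

*Proposition 1:* Consider a $\mathcal C^2$ $\beta$-splitting and $\gamma$ as in (8). Suppose that a trajectory is slow, and that $\bar x^t$ approaches a compact set on which $\nabla f$ and $\nabla^2f$ vanish. Then, as $t\to\infty$,
$$\bar x^{t+1}=\bar x^t-\gamma P(\bar x^t)\nabla f(\bar x^t)+o(\|\nabla f(\bar x^t)\|). \tag{10}$$

*Proof:* By Lemma 1, eventually $a_t>0$, and both $\psi^t$ and $\Delta^t$ are $O(a_t)$. Also $a_t\to0$. Since $\nabla^2f$ vanishes on the compact set,
$$\nabla f(\bar x^{t+1})-\nabla f(\bar x^t)=o(a_t). \tag{11}$$
Let $A_t$, $B_t$, $C_t$ be the Jacobians $\partial_\zeta g$, $\partial_{\bar x}h$, $\partial_\zeta\phi$ at $\bar x=\bar x^t$, $\zeta=h(\bar x^t)$. The local Hessians are uniformly continuous on compact sets, so
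$$\psi^{t+1}=M_t\psi^t+\gamma B_t\nabla f(\bar x^t)+o(a_t),\qquad M_t:=A_t-\gamma B_tC_t.$$
By (6), the norm of $M_t$ induced by $|\cdot|_*$ is at most $\rho+\gamma\beta\le q<1$.

Let $\hat\psi^t:=\gamma(I-M_t)^{-1}B_t\nabla f(\bar x^t)$. Uniform continuity and (11) give $\hat\psi^{t+1}-\hat\psi^t=o(a_t)$ and $a_{t+1}/a_t\to1$. Hence $\varepsilon_t:=|\psi^t-\hat\psi^t|_*/a_t$ satisfies $\varepsilon_{t+1}\le(q+o(1))\varepsilon_t+o(1)$, and so tends to zero. It follows that $\psi^{t+1}-\psi^t=o(a_t)$.

Let $H_t$ be block diagonal with blocks $\nabla^2f_i(\bar x^t)$. Equations (3b) and (3c) now give
$$\psi_z^t+\gamma\Pi u^t=-(I-W)\psi_x^t+o(a_t),$$
$$(I-W)(\psi_z^t+\gamma\Pi u^t)=\gamma\Pi H_t\mathbf 1\Delta^t+o(a_t).$$
Thus $\psi_x^t=-\gamma(K\otimes I_d)H_t\mathbf 1\Delta^t+o(a_t)$. Substituting $u^t=H_t\psi_x^t+o(a_t)$ in (3a) yields
$$\Delta^t=-\gamma\nabla f(\bar x^t)+\gamma^2E(\bar x^t)\Delta^t+o(a_t),$$
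which is (10). ■

## V. Counterexample: A Circle of Minimizers

Let $d\ge2$. Let $\Gamma$ be the unit circle in the plane of the first two coordinates, $T(p)$ its counterclockwise unit tangent at $p$, and $\mathcal A$ the orthogonal complement of that plane.

We surround $\Gamma$ by nested shells. Each shell contains two terraces, on which the gradient is almost parallel to $T$, with opposite orientations. The gradient method crosses them thanks to a small radial slope. In (10), the component of $PT$ normal to $\Gamma$ overwhelms that slope. A dent in the wall between the terraces then prevents any crossing that does not travel along the circle.

### A. The Cost

Let $(R,s)$ be polar coordinates in the plane of $\Gamma$. Choose a smooth $\ell$ with $\ell(R)=R^2-1$ near $0$, $\ell(R)=R-1$ for $R\ge1/2$, and $\ell'>0$ for $R>0$. Let $y\in\mathbb R^{d-1}$ consist of $\ell(R)$ followed by the last $d-2$ coordinates of $x$, and set $r:=\|y\|$. Then $(y,s)$ are coordinates outside $\mathcal A$. For $r<1/2$, the number $r$ is the distance to $\Gamma$, and the Euclidean metric is $\|dy\|^2+R^2ds^2$.

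Fix $\alpha:=10^{-2}$, $r_j:=10^{-4j}$, and the following objects.

1. A smooth step $S$, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$, with $S'>0$ on $(1,2)$.
2. A smooth $m:[-1,1]\to[1/2,1]$ with $m(c)=2c-1$ for $c\ge0.9$. For a unit vector $e$, put $D(Y,e):=\|Y\|\,m(\langle Y,e\rangle/\|Y\|)$, with $D(0,e):=0$.
3. A countable set of smooth maps $e$ from $\mathbb T$ to the unit sphere of $\mathbb R^{d-1}$, uniformly dense among the continuous ones.
4. A countable set of smooth maps $\omega:\mathbb T\to[-1/2,1/2]$ such that, on each proper closed arc, one of them has positive derivative.

Choose smooth pairs $(e_j,\omega_j)$, $j\ge1$, with first derivatives bounded by $j$, among which every pair from items 3 and 4 occurs infinitely often. Constant pairs may be used as padding. Define
$$U_j(Y,s):=\Big[S\Big(\tfrac{\|Y\|}{\alpha}\Big)+S\Big(\tfrac{\|Y\|}{4}\Big)\Big](1+\omega_j(s))+2S\big(D(Y,e_j(s))\big)(1-\omega_j(s)).$$
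This function is nondecreasing along rays in $Y$. It equals $0$ for $\|Y\|\le\alpha$ and $4$ for $\|Y\|\ge8$. The cost is
$$f(x):=b(r)+\sum_{j\ge1}c_jU_j(y/r_j,s), \tag{12}$$
where $b(0)=0$ and
$$b'(r):=rS(r)+\sum_{j\ge1}\Big(\frac{c_j}{j}-\frac{c_{j+1}}{j+1}\Big)S\Big(\frac{2r}{\alpha r_j}\Big).$$
The numbers $c_j>0$ decrease to zero so fast that both series converge in $\mathcal C^k$ for every $k$. The *shells* $\{\alpha r_j\le r\le8r_j\}$ are disjoint. On shell $j$ we have $b'=c_j/j$, and all terms of the series in (12) other than the $j$-th are constant.

### B. The Reduced System

*Lemma 4:* The function (12) is $\mathcal C^\infty$ and satisfies Assumption 1. Its set of minimizers is $\Gamma$, where all its derivatives vanish, and its only other stationary point is the origin. For $\gamma\le1/L_f$, every trajectory of (4) converges to a point. Moreover, a trajectory starting at a sufficiently small distance $r$ from $\Gamma$ has length at most $4\sqrt r$.

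*Proof:* Each term of the two series vanishes near $\Gamma$, so $f$ is smooth and flat there. For $r\ge2$ we have $f=r^2/2+c_1r+\text{const}$, which is radially unbounded with bounded Hessian. Outside $\Gamma\cup\mathcal A$, the derivative along rays in $y$ satisfies $\partial_rf\ge b'(r)>0$. Near $\mathcal A$ we have $f=b(r)+\text{const}$, whose gradient vanishes only at the origin. Also, $f$ is zero on $\Gamma$ and positive elsewhere.

Near $\Gamma$, the gradient is radial outside the shells. On shell $j$, with $D=D(y/r_j,e_j(s))$,
$$\partial_rf\ge\frac{c_j}{j}+\frac{c_j}{2r_j}S'(D).$$
The nonradial part of $\nabla_yf$ is $O(c_jS'(D)/r_j)$, and $\partial_sf=O(jc_j)$. Hence $\|\nabla f\|=O(j^2)\,\partial_rf$. For all small $r$, this estimate and flatness give
$$\partial_rf\ge\sqrt r\,\|\nabla f\|,\qquad\delta:=\gamma\|\nabla f\|\le r^{3/2}.$$
Let $r_+$ be the distance to $\Gamma$ after one step of (4). Comparing with the point of $\Gamma$ nearest to the current iterate gives
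$$r_+^2\le r^2-2\gamma r\,\partial_rf+\delta^2\le r^2-r^{3/2}\delta.$$
By concavity of the fourth root, $\sqrt{r_+}\le\sqrt r-\delta/4$. Summing proves the length bound.

Finally, the descent lemma shows that any trajectory is bounded and has vanishing gradients and steps. Its accumulation set is thus a connected subset of $\Gamma\cup\{0\}$. Either it is $\{0\}$, or the length bound eventually applies. ■

### C. The Interconnection

*Lemma 5:* Let $P$ be a continuous matrix field such that, at each $p\in\Gamma$, $\|P(p)-I\|\le1/400$ and $T(p)$ is not an eigenvector of $P(p)$. Let $\xi$ be a locally Lipschitz curve that avoids $\Gamma$, approaches $\Gamma$, and satisfies
$$\dot\xi=-P(\xi)\nabla f(\xi)+o(\|\nabla f(\xi)\|) \tag{13}$$
almost everywhere as time tends to infinity. Then $\xi$ accumulates at every point of $\Gamma$.

*Proof:* See Appendix B. ■

Given the network, we call a $\mathcal C^2$ splitting of (12) *oblique* if there is no $p\in\Gamma$ at which $T(p)$ is an eigenvector of $E(p)$. This condition does not involve $\gamma$. By compactness, it persists under uniformly small changes of the local Hessians on $\Gamma$. It is also generic.

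*Lemma 6:* Let $d\ge3$ and let Assumption 2 hold. Let $\mathcal Q$ be the space of $N$-tuples of symmetric $d\times d$ matrices with zero sum. For every $\mathcal C^3$ splitting $(f_i)$ of (12), the splitting $(f_i(x)+\frac12x^\top Q_ix)$ is oblique for Lebesgue-almost every $Q\in\mathcal Q$.

*Proof:* Put $\mathcal E(Q):=\sum_{i,k}K_{ik}Q_iQ_k$. Let $Z\subset\mathcal Q$ be the set on which the first basis vector is an eigenvector of $\mathcal E(Q)$. Let $q_{ab}=q_{ba}\in1_N^\perp$ collect the $(a,b)$ entries of the matrices $Q_i$. On $Z$, the two quadratic forms
$$\mathcal E_{21}=\sum_aq_{2a}^\top Kq_{a1},\qquad\mathcal E_{31}=\sum_aq_{3a}^\top Kq_{a1}$$
vanish.

The matrix $K$ is invertible on $1_N^\perp$. The restriction of $\mathcal E_{21}$ to the variables $q_{11},q_{12},q_{13},q_{23}$ is $q_{12}^\top Kq_{11}+q_{23}^\top Kq_{13}$, which has rank $4(N-1)>2$. Hence $\mathcal E_{21}$ is irreducible. It depends on $q_{22}$, while the nonzero form $\mathcal E_{31}$ does not. The two forms are therefore coprime, and $Z$ lies in a finite union of submanifolds of codimension at least two.

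For $p\in\Gamma$, the tuple $H(p):=(\nabla^2f_i(p))_i$ belongs to $\mathcal Q$. Let $O_p$ be the rotation of the plane of $\Gamma$ that takes the first basis vector to $T(p)$. Since $\mathcal E$ commutes with orthogonal conjugation, the exceptional tuples $Q$ form the image of $\Gamma\times Z$ under the $\mathcal C^1$ map
$$(p,Q')\mapsto(O_pQ_i'O_p^\top)_i-H(p).$$
The domain has dimension less than $\dim\mathcal Q$, so the image has measure zero. ■

*Theorem 3:* Let $f$ be given by (12), so that the reduced system converges from every initial point. Consider any network satisfying Assumption 2 and any oblique $\beta$-splitting. For every initial condition with $\bar x^0\notin\Gamma\cup\mathcal A$, there is $\bar\gamma>0$ such that, for all $\gamma\in(0,\bar\gamma)$ and all $i$,
$$\text{the set of accumulation points of }(x_i^t)_{t\ge0}\text{ is the whole circle }\Gamma. \tag{14}$$
Moreover, for every $\gamma$ satisfying (8), conclusion (14) holds on a nonempty open set of initial conditions.

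*Proof:* The tube $\mathcal T:=\{r<1/4\}$ is the sublevel set $\{f<b(1/4)+4\sum_jc_j\}$. Let (8) hold, and suppose that at some time
$$\bar x^t\in\mathcal T,\qquad w_t<a_t/4. \tag{15}$$
By Lemma 1, the interpolation $\xi$ is from then on a $3/4$-trajectory that avoids $\Gamma$. Along it, $f$ decreases at rate at least $\|\nabla f(\xi)\|^2/4$. Thus $\xi$ stays in $\mathcal T$, and (7) gives $\sum_ta_t^2<\infty$. Consequently $\xi$ approaches $\Gamma$, while $\psi^t\to0$ and $\Delta^t\to0$.

Proposition 1 now applies. On the $t$-th segment, $\nabla f(\xi)=\nabla f(\bar x^t)+o(a_t)$ and $P(\xi)=P(\bar x^t)+o(1)$, so (10) implies (13). The matrices $P$ and $E$ have the same eigenvectors. Lemma 5 therefore gives (14). Condition (15) defines a nonempty open set, which proves the last claim.

It remains to reach (15) from the given initial condition. For $r>8r_1$, the gradient flow is a time change of the flow that has $\dot R=-\ell(R)\ell'(R)$ and contracts the last $d-2$ coordinates at unit rate. The gradient flow from $\bar x^0\notin\mathcal A$ therefore lies in $\mathcal T$ at some finite time. By Gronwall's inequality, there is $\eta\in(0,1/4]$ such that every $3\eta$-trajectory starting within distance $\eta$ of $\bar x^0$ also reaches $\mathcal T$. It then stays there, because $f$ decreases along it.

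For small $\gamma$, Lemma 1 applies with this $\eta$, and $w_0$ is bounded uniformly in $\gamma$. Up to the first time at which $w_t<\eta a_t$, we have
$$w_t\le q^tw_0,\qquad\|\bar x^t-\bar x^0\|\le\frac{2\gamma w_0}{\eta(1-q)}.$$
For small $\gamma$, the second bound is below $\eta$ and ensures $a_t\ge a_0/2>0$. Hence that first time is finite. From then on the interpolation is a $3\eta$-trajectory, and (15) eventually holds. ■

*Remark 2:* With $f_i=f$, $x^0=\mathbf 1\bar x^0$ and $z^0=0$, algorithm (2) coincides with (4) and converges. For $d\ge3$, Lemma 6 shows that almost every zero-sum quadratic perturbation of these local costs, however small, leads to (14). Such a perturbation leaves the reduced system unchanged.

*Remark 3:* Oblique splittings also exist for $d=2$. On the directed 3-cycle with self-loops and all weights $1/2$, the matrix $K$ has nonreal eigenvalues. Choose $u,v\perp1_N$ with $u^\top(K-K^\top)v\ne0$, and take $f_i=f+\frac12x^\top Q_ix$ with
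$$Q_i=\begin{bmatrix}u_i&v_i\\v_i&-u_i\end{bmatrix}.$$
On $\Gamma$, the matrix $E$ is a multiple of the identity plus a nonzero skew-symmetric matrix, so it has no real eigenvector. In view of Remark 1, pointwise convergence is inherited for all costs only when $d=1$.

## VI. Conclusion

Gradient Tracking converges to a point for all splittings exactly when the gradient flow converges under small relative errors. Convergence of the reduced system does not suffice, even when every minimizer is Lyapunov stable and nearby trajectories have finite length. For the cost (12), the estimates generically accumulate on the entire set of minimizers, so the set convergence proved in [4] cannot be strengthened on the basis of these properties. The cost is infinitely flat at its minimizers, and our result is asymptotic: it does not estimate the time scale of the drift.

## Appendix

### A. Proof of Lemma 3

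*Sampling.* The function $a(\tau):=\|\nabla f(\xi(\tau))\|$ satisfies $|\dot a|\le2L_fa$. It never vanishes, since otherwise $\xi$ would be constant. Set $\bar x^t:=\xi(\gamma t)$, $a_t:=a(\gamma t)$ and $\delta_t:=\gamma a_t$. On $[\gamma t,\gamma(t+1)]$ we have $a\le1.1a_t$ and $\|\dot\xi\|\le1.2a_t$. Therefore
$$\bar x^{t+1}=\bar x^t-\gamma(\nabla f(\bar x^t)+\epsilon^t),\qquad\|\epsilon^t\|\le3\theta a_t.$$
The descent lemma gives $f(\bar x^{t+1})\le f(\bar x^t)-0.9\,\delta_ta_t$. Hence $\delta_t\to0$, which proves the claim on lengths.

Within distance $0.8\delta_t$ of $\bar x^t$, smoothness gives $f\ge f(\bar x^t)-0.81\delta_ta_t$. Thus $\|\bar x^k-\bar x^t\|>0.8\delta_t$ for $k>t$. Since $\delta_k\le\delta_t+\theta\|\bar x^k-\bar x^t\|$, we obtain $\delta_t+\delta_k<3\|\bar x^k-\bar x^t\|$. The closed balls with centers $\bar x^t$ and radii $\delta_t/3$ are therefore disjoint.

*The trajectory.* Fix unit vectors $n\in\mathbb R^d$ and $v\in1_N^\perp$. Put $p^t:=(-1)^t\sqrt\theta\,\delta_t\,v\otimes n$ and
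$$x^t:=\mathbf 1\bar x^t+p^{t+1}-p^t,\qquad z^t:=(I-W)(p^{t+1}-Wp^t),$$
$$\gamma G^t:=\mathbf 1(\bar x^t-\bar x^{t+1})-(p^{t+2}-2Wp^{t+1}+W^2p^t).$$
Substitution shows that (2) holds with $G^t$ in place of $\nabla F(x^t)$. It remains to find a splitting with $\nabla f_i(x_i^t)=G_i^t$.

We have $x_i^t=\bar x^t+\kappa_tv_in$ with $\sqrt\theta\,\delta_t\le|\kappa_t|<\delta_t/4$. The vectors $g_i^t:=G_i^t-\nabla f(x_i^t)$ and their mean $\bar g^t$ satisfy
$$\|g_i^t\|\le(4\theta+5\sqrt\theta)a_t\le6\sqrt\theta\,a_t,\qquad\|\bar g^t\|\le4\theta a_t.$$

*The splitting.* Let $R_t$ be a symmetric matrix with $R_tn=\bar g^t$ and $\|R_t\|=\|\bar g^t\|$, obtained by scaling a reflection or the identity. Define
$$\pi_i^t(x):=\langle g_i^t-Nv_i^2\bar g^t,\,x-\bar x^t\rangle+\frac{Nv_i}{2\kappa_t}\langle R_t(x-\bar x^t),\,x-\bar x^t\rangle.$$
Then $\sum_i\pi_i^t=0$ and $\nabla\pi_i^t(x_i^t)=g_i^t$. Moreover,
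$$\|\nabla\pi_i^t(\bar x^t)\|\le7N\sqrt\theta\,\delta_t/\gamma,\qquad\|\nabla^2\pi_i^t\|\le4N\sqrt\theta/\gamma.$$
Fix a smooth $\chi$ equal to $1$ on $[0,1/4]$ and to $0$ on $[1/3,\infty)$, and set
$$f_i(x):=f(x)+\sum_{t\ge0}\chi\big(\|x-\bar x^t\|/\delta_t\big)\,\pi_i^t(x).$$
The summands have disjoint supports. Their Hessians are bounded by $C_0N\sqrt\theta/\gamma$, with $C_0$ absolute, and their $\mathcal C^1$ norms tend to zero. Hence the series converges in $\mathcal C^1$, and $\nabla f_i$ is Lipschitz with constant $\beta:=L_f+C_0N\sqrt\theta/\gamma$. The $f_i$ have mean $f$ and the required gradients, and $\gamma\beta\le(C_0+1)N\sqrt\theta$. ■

### B. Proof of Lemma 5

Suppose that some point of $\Gamma$ is not an accumulation point. Then the angle $s$ of $\xi$ eventually stays in a proper closed arc $J$.

We use the orthonormal frame associated with $(y,s)$. Let $v(s)\in\mathbb R^{d-1}$ be the $y$-component of $PT$ at the point of $\Gamma$ with angle $s$. It is continuous and nowhere zero. Choose a pair $(e,\omega)$ from the construction with
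$$\big\|e-v/\|v\|\big\|\le\alpha/4\ \text{ on }\mathbb T,\qquad d\omega/ds>0\ \text{ on }J.$$
Let $j\to\infty$ through the indices at which this pair occurs. All $o(\cdot)$ terms below refer to this limit and are uniform on the arc of $\xi$ selected next.

*A crossing of shell $j$.* Write $Y:=y/r_j$ and $D:=D(Y,e(s))$. Since $\xi$ approaches $\Gamma$, for large $j$ it has an arc that starts on $\{D=2\}$, ends on $\{\|Y\|=2\alpha\}$, and satisfies $D\le2$ and $\|Y\|\ge2\alpha$ throughout. Since $\xi$ avoids $\Gamma$, the starting time of this arc tends to infinity with $j$.

We traverse the arc **backward** and show that it cannot reach $D=2$. From now on, a dot denotes $r_j$ times the derivative in reversed time.

On the arc we have $\|Y\|\le4$, so $U_j=1+\omega+2S(D)(1-\omega)$. Define
$$\mu:=\frac{2c_j}{r_j}S'(D)(1-\omega)\ge0,\qquad\nu:=c_j\|v\|\frac{d\omega}{ds}\,(1-2S(D)),\qquad\Sigma:=\mu+|\nu|.$$
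The function $S'+|1-2S|$ is bounded away from zero. Hence $\Sigma/c_j$ is bounded away from zero, and $b'=c_j/j=o(\Sigma)$. Writing $\nabla D$ for the gradient in $Y$, we get
$$\nabla_yf=\mu\nabla D+o(\Sigma),\qquad\partial_sf=\nu/\|v\|+O(r_j\mu).$$
Let $P_{yy}$ be the $(y,y)$ block of $P$ on $\Gamma$. Then (13) gives
$$\dot Y=\mu P_{yy}\nabla D+\nu\,v/\|v\|+o(\Sigma),\qquad\dot s=o(\Sigma). \tag{16}$$

*Estimates near the dent.* Put $Y_\parallel:=\langle Y,e(s)\rangle$ and $Y_\perp:=Y-Y_\parallel e(s)$, and let
$$\Omega:=\{\|Y_\perp\|\le0.2,\ Y_\parallel\ge-1/2\}.$$
The backward arc starts in the interior of $\Omega$. At its points in $\Omega$ with $D\ge1$, we have $\|Y\|\ge1$, and hence $Y_\parallel\ge0.97\|Y\|$. At these points,
$$D=2Y_\parallel-\|Y\|,\qquad\nabla D=2e-Y/\|Y\|,$$
$$1\le\kappa:=\langle\nabla D,e\rangle\le\|\nabla D\|\le1.1,\qquad1\le Y_\parallel\le\|Y\|\le2.2.$$
Where $D<1$, we have $\mu=0$ and $\|Y\|<2$, and we set $\kappa:=1$.

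Since $\|P_{yy}-I\|\le\alpha/4$, (16) gives $\|\dot Y-\mu\nabla D-\nu e\|\le\alpha\Sigma/3$ in $\Omega$ for large $j$. The variation of $e(s)$ contributes only $o(\Sigma)$ to the derivatives below. Thus, for a fixed large $j$ and almost everywhere while the arc is in $\Omega$,
$$|\dot Y_\parallel-\kappa\mu-\nu|\le\alpha\Sigma/2, \tag{17a}$$
$$(\|Y_\perp\|)^{\boldsymbol\cdot}\le-\mu\|Y_\perp\|/2.2+\alpha\Sigma/2\quad\text{if }Y_\perp\ne0, \tag{17b}$$
$$\big|\dot D-\mu\|\nabla D\|^2-\kappa\nu\big|\le\alpha\Sigma/2\quad\text{if }D\ge1. \tag{17c}$$
If $\|Y_\perp\|\ge5\alpha$ and $\pm\nu\ge0$, the first two estimates give
$$(\|Y_\perp\|\mp\alpha Y_\parallel)^{\boldsymbol\cdot}\le\alpha\Big(-\frac{5}{2.2}\mu+1.1\mu-|\nu|+\frac{1+\alpha}{2}\Sigma\Big)<0. \tag{18}$$

*The arc stays in $\Omega$.* Let $D_*\in(1,2)$ satisfy $S(D_*)=1/2$, so that $\nu$ has the sign of $D_*-D$. Consider the arc up to its first contact, if any, with the boundary of $\Omega$.

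Until $D$ first reaches $D_*$, we have $\nu\ge0$. By (17a), $Y_\parallel$ is nondecreasing, so it lies in $[-2\alpha,2.2]$. Initially $\|Y_\perp\|\le2\alpha$. Hence (18), with the upper sign, gives
$$\|Y_\perp\|\le5\alpha+\alpha(2.2+2\alpha)<8\alpha.$$

At $D=D_*$ we have $\nu=0$ and $\mu>0$. By (17c) and continuity, $D$ is strictly increasing near any such time. Once $D$ has reached $D_*$, it therefore remains at least $D_*$. From then on $\nu\le0$ and $Y_\parallel\in[1,2.2]$. Now (18), with the lower sign, gives
$$\|Y_\perp\|\le8\alpha+1.2\alpha<0.1.$$
These bounds exclude contact with the boundary, so the whole arc lies in $\Omega$.

*Contradiction.* The backward arc ends at $D=2$, where $\mu=0$ and $\nu<0$. By (17c) and continuity, $D$ is strictly decreasing just before that time. This contradicts $D\le2$ along the arc. ■

## References

[1] P. Di Lorenzo and G. Scutari, "NEXT: In-network nonconvex optimization," *IEEE Trans. Signal Inf. Process. Netw.*, vol. 2, no. 2, pp. 120–136, 2016.

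[2] A. Nedić, A. Olshevsky, and W. Shi, "Achieving geometric convergence for distributed optimization over time-varying graphs," *SIAM J. Optim.*, vol. 27, no. 4, pp. 2597–2633, 2017.

[3] G. Qu and N. Li, "Harnessing smoothness to accelerate distributed optimization," *IEEE Trans. Control Netw. Syst.*, vol. 5, no. 3, pp. 1245–1260, 2018.

[4] G. Carnevale and G. Notarstefano, "Nonconvex distributed optimization via Lasalle and singular perturbations," *IEEE Control Syst. Lett.*, vol. 7, 2023, doi: 10.1109/LCSYS.2022.3187918.

[5] A. Daneshmand, G. Scutari, and V. Kungurtsev, "Second-order guarantees of distributed gradient algorithms," *SIAM J. Optim.*, vol. 30, no. 4, pp. 3029–3068, 2020.

[6] X. Chen, T. Cao, and G. Scutari, "Enhancing convergence of decentralized gradient tracking under the KL property," 2024, *arXiv:2412.09556*.

[7] G. Carnevale, N. Bastianello, L. Schenato, G. Notarstefano, and R. Carli, "Timescale separation through the lens of operator theory," 2026, *arXiv:2608.02443*.

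[8] J. Palis and W. de Melo, *Geometric Theory of Dynamical Systems*. New York, NY, USA: Springer, 1982.

[9] P.-A. Absil, R. Mahony, and B. Andrews, "Convergence of the iterates of descent methods for analytic cost functions," *SIAM J. Optim.*, vol. 16, no. 2, pp. 531–547, 2005.

[10] C. Josz and X. Li, "Singular perturbation in heavy ball dynamics," 2024, *arXiv:2407.15044*.

[11] B. T. Polyak, *Introduction to Optimization*. New York, NY, USA: Optimization Software, 1987.

[12] N. Fenichel, "Geometric singular perturbation theory for ordinary differential equations," *J. Differ. Equ.*, vol. 31, no. 1, pp. 53–98, 1979.

[13] P. Kokotović, H. K. Khalil, and J. O'Reilly, *Singular Perturbation Methods in Control: Analysis and Design*. London, U.K.: Academic Press, 1986.

[14] S. P. Bhat and D. S. Bernstein, "Arc-length-based Lyapunov tests for convergence and stability with applications to systems having a continuum of equilibria," *Math. Control Signals Syst.*, vol. 22, pp. 155–184, 2010.

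[15] M. Bin, I. Notarnicola, L. Marconi, and G. Notarstefano, "A system theoretical perspective to gradient-tracking algorithms for distributed quadratic optimization," in *Proc. IEEE Conf. Decis. Control*, 2019, pp. 2994–2999.
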